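# Minimax Rates for Generative Semi-Supervised Classification with Smooth Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a conditional class generator that takes the argmax of $\beta$-Hölder scores with margin exponent $r$. Let $s=r\beta$, and let $d$ and $m$ be the dimensions of the predictor and the noise. Wang et al. (2023) bounded the squared total variation risk from $n$ labels at a rate no faster than $n^{-s/(2s+m+d)}$. We at least double this exponent and remove their other three conditions. For $d\ge2$, we show that the minimax rate is, up to logarithms, $n^{-2s/(2s+d)}$ when $s\le1$, and $n^{-2s/(3s+d-1)}$ when $r\le1$, $1<s\le d-1$ and $s<m$. These rates do not involve the noise dimension, and no amount of unlabeled data improves them. The predictor distribution is arbitrary. For smooth class probabilities, we also obtain the square of the earlier bound, up to logarithms, with fully connected networks and fixed loss weights.

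**Keywords:** Conditional generator, margin condition, metric entropy, minimax rate, semi-supervised learning.

## 1 Introduction

A conditional generator describes a random label as a function of a predictor and independent noise. The dimension of the noise is often large, although the noise is integrated out when predictions are made. It is therefore natural to ask how many labels are needed to learn a smooth generator, and whether this number must grow with the noise dimension.

Building on Zhou et al. (2022), Wang et al. (2023) introduced generative semi-supervised classification (GSSC), which trains a generator $\hat G$ together with a classifier. With $n$ labeled and $N\gtrsim n$ unlabeled observations, their Theorem 1 gives

$$
\mathbb E\|p_{X,\hat G(\eta,X)}-p_{X,Y}\|_{L_1}^2\lesssim n^{-\frac1{2+\gamma^*}}(\log n)^{5/2},\qquad
\gamma^*=\max\Big\{\frac d{\beta_D},\frac{m+d}{r\beta},\frac d{\beta_S}\Big\}. \tag{1}
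$$

Here $\beta_S$, $\beta$ and $\beta_D$ measure the smoothness of the class probabilities, the generator scores, and the log density ratios of all candidate generators. They give no lower bound.

Sharp rates are available when regularity is imposed on the conditional law itself. The benchmark for Hölder class probabilities goes back to Stone (1982), and network estimators are analyzed by Bos and Schmidt-Hieber (2022) and Yara and Terada (2024). Li et al. (2022) and Park et al. (2026) treat conditional laws that vary in a Hölder way with the predictor. These results do not cover the generator model, whose class probabilities can be discontinuous. Bilodeau et al. (2023) reduce conditional density estimation to an entropy calculation, but that calculation is the main difficulty here.

For continuous responses, rates derived from the smoothness of a generator typically involve its full input dimension; see arXiv:2612.09302 and the comparisons there. Semi-supervised conditional generation in other models is studied by Liu et al. (2026) and Su et al. (2026). Our model can also be viewed as a mixture of classifiers with smooth boundaries, whereas Mammen and Tsybakov (1999) study a single boundary. We know of no earlier minimax result for this mixture model.

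This paper makes three contributions.

1. Under the generator condition alone, we construct network classes for which the minimizer of the GSSC objective has at least twice the exponent in (1). The new exponent stays bounded away from zero as $m\to\infty$.
2. We prove lower bounds that match up to logarithms in the regimes stated in the abstract. They show a change of rate at $r\beta=1$.
3. When the class probabilities are smooth and bounded below, we show that GSSC with fixed weights attains the classical optimal rate up to logarithms. No condition on the generator or the density ratios is needed.

Section 2 gives the setting and Section 3 the network classes. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Generative semi-supervised classification

Let $X\in[0,1]^d$ have an arbitrary law $P_X$, and let $Y\in\{e_1,\dots,e_K\}$ be a one-hot label, with $K\ge2$. We observe independent copies $(X_i,Y_i)$, $i\le n$, and further independent predictors $X_i$, $n<i\le n+N$. Write $P_n$ for the empirical law of $X_1,\dots,X_n$. The noise variables $\eta,\eta_1,\eta_2,\dots$ are independent of each other and of the data, with a known law $P_\eta$ on $[0,1]^m$.

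### 2.1 Class probabilities and generators

Put $S^\star(x)=\mathbb E(Y\mid X=x)$. A generator $G$ has one-hot values and class probabilities $S_G(x)=\mathbb E_\eta G(\eta,x)$. With $\|g\|_\mu=\int|g(x)|_1\,\mu(dx)$, the distance in (1) equals $\|S_{\hat G}-S^\star\|_{P_X}$.

For $z\in\mathbb R^K$, let $\operatorname{Onehot}(z)=e_k$, where $k$ is the first maximizing index. Let $\operatorname{gap}z$ be the largest coordinate minus the second largest. For a score function $h$, write $S_h=S_{\operatorname{Onehot}\circ h}$ and

$$
\Gamma_\mu(h,\tau)=(P_\eta\otimes\mu)\{\operatorname{gap}h\le\tau\}.
$$

The gap is 2-Lipschitz in the maximum norm. Two vectors with different one-hot values satisfy $\operatorname{gap}z\le2|z-z'|_\infty$. Hence

$$
\|h-h'\|_\infty\le t\quad\Longrightarrow\quad\|S_h-S_{h'}\|_\mu\le2\Gamma_\mu(h,2t). \tag{2}
$$

### 2.2 Empirical objective function

We use the objective of Wang et al. (2023). Given classes $\mathcal G,\mathcal S,\mathcal D$, the pair $(\hat G,\hat S)$ minimizes over $\mathcal G\times\mathcal S$ the function

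$$
\lambda_l\Big\{\widehat L_{\rm CE}(S)+\sup_{D\in\mathcal D}\widehat L_{\rm KL}(G,D)\Big\}+\lambda_u\widehat L_X(G,S), \tag{3}
$$

where

$$
\begin{aligned}
\widehat L_{\rm CE}(S)&=-\frac1n\sum_{i\le n}Y_i^\top\log S(X_i),\\
\widehat L_{\rm KL}(G,D)&=\frac1n\sum_{i\le n}\big\{D(X_i,G(\eta_i,X_i))-e^{D(X_i,Y_i)}\big\},\\
\widehat L_X(G,S)&=\frac1N\sum_{i=n+1}^{n+N}\Big|\frac1N\sum_{j=n+1}^{n+N}G(\eta_j,X_i)-S(X_i)\Big|_2^2 .
\end{aligned}
$$

### 2.3 Conditions and notation

Let $\nu$ be the largest integer strictly below $\beta$. The ball $C^\beta(\mathcal Z,B)$ consists of functions whose derivatives up to order $\nu$ are bounded by $B$, and whose derivatives of order $\nu$ are $(\beta-\nu)$-Hölder with constant $B$. Set

$$
\mathcal H=C^\beta([0,1]^{m+d},B)^K,\qquad \mathcal F=C^\beta([0,1]^d,B)^K .
$$

We number the conditions as Wang et al. (2023) do.

- **(C1)** Every coordinate of $S^\star$ is at least $c_1>0$.
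- **(C2)** Every coordinate of $S^\star$ belongs to $C^{\beta_S}([0,1]^d,B_S)$.
- **(C3)** $S^\star=S_{h^\star}$ for some $h^\star\in\mathcal H$ with $\Gamma_{P_X}(h^\star,\tau)\le c_2\tau^r$ for all $\tau>0$, where $0<r<\infty$.

Their condition (C4), on log density ratios, is never used. Define

$$
s=r\beta,\qquad a_0=\frac{d-1+\max(s,1)}s,\qquad a=\min\Big\{\frac{m+d}s,\ \max(2,a_0)\Big\},
$$

and let $\kappa=K^2-K+5$ and $\varepsilon_n=\{(\log n)^\kappa/n\}^{1/(2+a)}$. Constants, including those in $\lesssim$, may depend on the fixed model parameters but not on $n$, $N$ or $P_X$. Throughout, $n$ is sufficiently large.

## 3 Implementation

### 3.1 ReLU networks

We use two standard facts about $C^\beta([0,1]^p,B)$.

- **(F1)** It has a $t$-net in the supremum norm with log-cardinality $O(t^{-p/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **(F2)** For every integer $J\ge1$, each member is within $O(J^{-2\beta/p})$, in the supremum norm, of a ReLU network of depth $O(1)$ and width $O(J\log(8J))$ (Jiao et al., 2023, Corollary 3.1).

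A network generator means a ReLU network followed by $\operatorname{Onehot}$.

### 3.2 Screened classes

Let $L$ be the largest integer with $2^{-Ls}\ge\varepsilon_n$, and put

$$
t_\ell=2^{-\ell\beta},\qquad t=t_L,\qquad \delta=t^r\asymp\varepsilon_n .
$$

Let $\mathcal H(\mu,c)$ consist of the $h\in\mathcal H$ with $\Gamma_\mu(h,\tau)\le c\tau^r$ for all $\tau\ge t$. The constants $c_3$ and $C_0$ below are specified in the proof of Theorem 1.

**Algorithm 1.**

1. Fix an ordered $t$-net of $\mathcal H$ as in (F1), contained in $\mathcal H$. Retain its members that lie in $\mathcal H(P_n,c_3)$. If there are none, return a fixed generator.
2. Greedily select a maximal retained family $h_1,\dots,h_M$ with $\|S_{h_j}-S_{h_l}\|_{P_n}>C_0\delta$ for $j\ne l$.
3. Choose ReLU networks $f_j$ with $\|f_j-h_j\|_\infty\le t$. Put $G_j=\operatorname{Onehot}\circ f_j$ and $\mathcal G=\{G_1,\dots,G_M\}$.
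4. Let $\mathcal U$ consist of the sets $U_{jl}=\{(x,e_k):S_{G_j,k}(x)>S_{G_l,k}(x)\}$ and their complements. Put $\mathcal D=\{\delta1_U:U\in\mathcal U\}$.
5. Minimize (3), using any finite class $\mathcal S$ of softmax networks and any weights with $\lambda_l>0$ and $0\le\lambda_u\le\lambda_l\delta^2$.

The sets in Step 4 are those of Yatracos (1985). The small amplitude of the discriminators makes the KL loss act like his minimum distance criterion.

### 3.3 Fully connected classes

Under (C1) and (C2), screening is unnecessary. Put $\bar n=\min(n,N)$ and $J=\lceil\bar n^{d/(4\beta_S+2d)}\rceil$. Consider all ReLU networks of depth $C_*$ and width $C_*\lceil J\log(8J)\rceil$, where $C_*$ is a sufficiently large fixed integer. Let $[f]$ denote coordinatewise truncation to $[-B_0,B_0]$, with fixed $B_0\ge\log(1/c_1)$. Take

$$
\mathcal G=\{\operatorname{Onehot}\circ f\},\qquad\mathcal S=\{\operatorname{Softmax}\circ[f]\},\qquad\mathcal D=\{[f]\}, \tag{4}
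$$

where $f$ ranges over these networks with the appropriate input and output dimensions.

## 4 Theoretical results

### 4.1 Non-asymptotic error bounds

**Theorem 1.** *Under (C3) alone, for every $N\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\|S_{\hat G}-S^\star\|_{P_X}^2\le C\Big\{\frac{(\log n)^\kappa}n\Big\}^{\frac2{2+a}} .
$$

Since $a\le(m+d)/s\le\gamma^*$, the exponent is always at least twice that in (1). The gain can be much larger. For $r=1$, $\beta=2$, $d=10$ and $m=100$, the exponent in (1) is at most $1/57$, while Theorem 1 gives $4/15$.

Let $\mathfrak R_{n,N}=\inf_{\hat G}\sup\mathbb E\|S_{\hat G}-S^\star\|_{P_X}^2$. The infimum is over all estimators, and the supremum is over all laws satisfying (C3).

**Theorem 2.** *Let $\eta$ be uniform on $[0,1]^m$, and let $c_2$ be sufficiently large in terms of $(\beta,r,B,m,d)$. Suppose that either $s\le1$, or $r\le1$ and $1<s<m$. Then, for every $N$,*

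$$
\mathfrak R_{n,N}\ge c\,n^{-2/(2+a_0)} .
$$

*The bound remains true if $P_X$ is known. For $K=2$, it also remains true if (C1) is imposed with $c_1=1/6$.*

**Corollary 1.** *Suppose that the assumptions of Theorem 2 hold, $d\ge2$ and $s\le d-1$. Then $a=a_0$ and, up to a power of $\log n$ and uniformly in $N$,*

$$
\mathfrak R_{n,N}\asymp\begin{cases}n^{-2s/(2s+d)},&s\le1,\\[2pt] n^{-2s/(3s+d-1)},&s>1.\end{cases}
$$

The first rate is the familiar one for $s$-Hölder functions, although $S^\star$ need not be continuous. The second is strictly slower than the $s$-Hölder rate. The reason is that the noise can select among many nearby decision boundaries, each with its own shape.

**Remark 1.** For uniform noise, the restriction $r\le1$ when $s>1$ is forced by (C1). Indeed, for almost every $x$, two different classes win strictly on open sets of noise values. Each segment in a cylinder joining these sets contains a zero of the gap. Thus $P_\eta\{\operatorname{gap}h^\star(\eta,x)\le\tau\}\ge c(x)\tau^{1/\min(\beta,1)}$ for small $\tau$, with $c(x)>0$. Fatou's lemma gives $r\min(\beta,1)\le1$.

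**Theorem 3.** *Assume (C1) and (C2), let $\eta$ be uniform, and fix $\lambda_l,\lambda_u>0$. Let $(\hat G,\hat S)$ minimize (3) over the classes (4), to within $1/\bar n$. For sufficiently large $\bar n$,*

$$
\mathbb E\|S_{\hat G}-S^\star\|_{P_X}^2+\mathbb E\|\hat S-S^\star\|_{P_X}^2\le C\,\bar n^{-\frac{2\beta_S}{2\beta_S+d}}(\log\bar n)^4 .
$$

For $N\gtrsim n$, this is at most the square of (1), up to logarithms. The rate itself is classical. The point of Theorem 3 is that the adversarial objective with fixed weights attains it without (C3) or (C4).

### 4.2 Error decomposition

Theorem 1 follows from three lemmas. The first separates the approximation and stochastic errors.

**Lemma 1.** *Whenever Algorithm 1 retains a candidate,*

$$
\|S_{\hat G}-S^\star\|_{P_n}\le3\min_j\|S_{G_j}-S^\star\|_{P_n}+8Z+6\delta,
$$

*where $Z\ge0$ and $\mathbb E(Z^2\mid X_1,\dots,X_n)\lesssim\log(2M)/n$.*

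The second is the main step. It uses smoothness only in the predictor, and its constants do not depend on $m$.

**Lemma 2.** *For every $c>0$ there are constants $C_0,C$ such that, for every probability measure $\mu$, the set $\{S_h:h\in\mathcal H(\mu,c)\}$ is covered by at most*

$$
\exp\{CL^\kappa\delta^{-\max(2,a_0)}\}
$$

*balls of radius $C_0\delta/2$ in $\|\cdot\|_\mu$.*

The third passes between $P_n$ and $P_X$.

**Lemma 3.** *There is a constant $C_1$ such that, with probability at least $1-Ce^{-n\delta^2}$, the following inequalities hold for all $h,h'\in\mathcal H$ and $\tau\ge t$:*

$$
\Gamma_{P_n}(h,\tau)\le\Gamma_{P_X}(h,5\tau)+C_1\delta,\qquad
\Gamma_{P_X}(h,\tau)\le\Gamma_{P_n}(h,5\tau)+C_1\delta, \tag{5}
$$

$$
\|S_h-S_{h'}\|_{P_X}\le\|S_h-S_{h'}\|_{P_n}+C_1\delta+2\sum_{\mu\in\{P_n,P_X\}}\{\Gamma_\mu(h,2t)+\Gamma_\mu(h',2t)\}. \tag{6}
$$

## 5 Conclusions

A smooth generator with a margin can be learned at a rate that does not deteriorate with the noise dimension. Corollary 1 gives the optimal exponent and shows that, in its regimes, a polynomial gain from unlabeled data requires assumptions beyond (C3).

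Some questions remain open. We have not determined the exponent outside those regimes, in particular when $s>d-1$, or when $s>1$ and $m\le s$. The logarithmic factors are not optimized. Algorithm 1 uses the model parameters and an exhaustive search, and we do not know whether an efficient or adaptive procedure attains its rate.

## Appendix

Let $\mathcal Q_\ell$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-\ell}$. We call $\ell$ the level of these cubes.

### A.1 Two geometric lemmas

Yomdin (1984) showed that the zero set of a nearly polynomial function resembles that of a polynomial. We need a version of this principle that counts cubes meeting a small sublevel set.

**Lemma A.1.** *For every $A>0$ there are $A'\ge A$ and $C$ with the following property. Let $\phi$ be $\nu$ times continuously differentiable on $[0,1]^d$, with derivatives of order $\nu$ that are $(\beta-\nu)$-Hölder with constant $2B$. If $\sup|\phi|>A'$, then for every $\ell\ge0$ at most $C(\ell+1)2^{\ell(d-1)}$ cubes of $\mathcal Q_\ell$ meet $\{|\phi|\le At_\ell\}$.*

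*Proof.* We may assume that the set is nonempty, so the oscillation of $\phi$ exceeds $A'-A$. For $\nu=0$ this is impossible when $A'$ is large. Let $\nu\ge1$.

Let $\Pi$ be the compact set of polynomials of degree at most $\nu$ with zero constant term and largest absolute coefficient one. Write the Taylor polynomial of $\phi$ at zero as $\phi(0)+RP$, with $P\in\Pi$ and $R\ge0$. The oscillation of $\phi$ is at most $C(R+1)$, so $R$ is as large as we wish when $A'$ is large. Put $\psi=\phi/R$. Its derivatives of orders $1,\dots,\nu$ are uniformly within $C/R$ of those of $P$. Also $\|\psi\|_\infty\le C$, because $|\psi|\le A$ somewhere.

We claim that, for large $A'$, the cube is covered by at most $C$ balls with the following property. For each ball there are an order $b\in\{1,\dots,\nu\}$ and a basis $v_1,\dots,v_d$, taken from a fixed finite list, such that

$$
|\partial_{v_i}^b\psi|\ge c\quad\text{on the part of the ball in the cube},\qquad i=1,\dots,d. \tag{7}
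$$

To see this, fix $P_0\in\Pi$. At each $x$, some homogeneous form $v\mapsto\partial_v^bP_0(x)$ with $b\ge1$ is nonzero. It is nonzero on an open set of directions, hence on a basis. Continuity and compactness give a finite cover satisfying (7) for $P_0$. After halving $c$, the same cover works for all functions whose derivatives of orders $1,\dots,\nu$ are within some $\epsilon(P_0)>0$ of those of $P_0$. Finitely many of the corresponding neighborhoods of radius $\epsilon(P_0)/2$ cover $\Pi$. Taking $C/R$ below all these radii proves the claim.

By (7) and Rolle's theorem, $\psi$ has at most $\nu$ monotone pieces on each segment parallel to $v_i$ in the ball and the cube. Put $\rho=2^{-\ell}$. Integrating along these segments and summing over directions and balls gives

$$
\int_{[0,1]^d}\frac{|\nabla\psi|}{|\psi|+\rho^\beta}\lesssim\int_{-C}^C\frac{dz}{|z|+\rho^\beta}\lesssim\ell+1. \tag{8}
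$$

Suppose that $q\in\mathcal Q_\ell$ contains a point $x$ with $|\phi(x)|\le A\rho^\beta$. Put $\omega=\max_{1\le|\alpha|\le\nu}\rho^{|\alpha|}|\partial^\alpha\psi(x)|$. By (7), $\omega\gtrsim\rho^\nu$. Taylor's theorem and the equivalence of norms on polynomials give

$$
\sup_q|\psi|\lesssim\omega+\rho^\beta,\qquad\int_q|\nabla\psi|\ge(c\omega-C\rho^\beta)\rho^{d-1}.
$$

Since $\beta>\nu$, the cube $q$ contributes at least $c\rho^{d-1}$ to (8) once $\ell$ exceeds a constant. This proves the count for those $\ell$. For the remaining $\ell$ it is trivial. ∎

Fix $A\ge\max(1,2B)$, the corresponding $A'$, and $f\in\mathcal F$. Call a cube of level $i$ *active* if $\operatorname{gap}f\le At_i$ somewhere on it. Call it *flat* if $\operatorname{gap}f\le A't_i$ everywhere on it. Ancestors of active cubes are active, and the unit cube is flat.

**Lemma A.2.** *For $\ell\le L$, each active $q\in\mathcal Q_\ell$ can be assigned a flat dyadic cube $Q(q)\supseteq q$ so that each cube of level $i$ is assigned to at most $CL^{K(K-1)}2^{(\ell-i)(d-1)}$ cubes $q$.*

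*Proof.* Say that a difference $\phi=f_k-f_l$ is *resolved* on a cube of level $i$ if $\sup|\phi|>A't_i$ there. No difference is resolved on the unit cube.

Suppose that a cube $R$ of level $i$ is active and not flat. Then some difference is resolved on $R$ and has absolute value at most $At_i$ at a point of $R$. Indeed, choose $x,y\in R$ with $\operatorname{gap}f(x)\le At_i$ and $\operatorname{gap}f(y)>A't_i$. Let $k,l$ be the first and second classes at $x$, and let $k'$ be the first class at $y$. If $k'=k$, use $f_k-f_l$. Otherwise use $f_{k'}-f_k$, which vanishes somewhere between $x$ and $y$.

Start with $R_0=q$. If $R_j$ is flat, stop and put $Q(q)=R_j$. Otherwise choose such a difference $\phi_j$ for $R_j$. Let $R_j'$ be the largest dyadic cube containing $R_j$ on which $\phi_j$ is resolved, and let $R_{j+1}$ be its parent. Then $\phi_j$ is unresolved on every dyadic cube containing $R_{j+1}$. No unordered pair of classes can therefore be used twice, and the process stops within $K(K-1)/2$ steps.

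Now count the chains backwards. Given $R_{j+1}$, there are $O(1)$ choices for $R_j'$ and $\phi_j$, and at most $L+1$ choices for the level of $R_j$. Let $i'$ and $i''$ be the levels of $R_j'$ and $R_j$. Apply Lemma A.1 to $\phi_j/t_{i'}$, with $R_j'$ rescaled to the unit cube. This rescaling preserves the Hölder constant of the derivatives of order $\nu$. It leaves $O(L2^{(i''-i')(d-1)})$ choices for $R_j$. The level differences along a chain sum to at most $\ell-i$, so multiplying these counts proves the lemma. ∎

### A.2 Proof of Lemma 2

*Step 1: a finite dictionary.* For $f\in\mathcal F$ and $q\in\mathcal Q_\ell$ with $\ell\le L$, let $T_qf$ be the Taylor polynomial of degree $\nu$ at the center of $q$, with coefficients rounded to multiples of $t$. Then $|f-T_qf|_\infty\le A_0t_\ell$ on $q$, for a constant $A_0$. Define

$$
g_\ell^f=\operatorname{Onehot}(T_qf)\ \text{ on }q,\qquad g_{-1}^f=0,\qquad\Delta_\ell^f=g_\ell^f-g_{\ell-1}^f .
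$$

Take $A=\max(1,2B,2^{\beta+1}A_0)$. Then $\Delta_\ell^f$ vanishes outside $E_\ell^f=\{\operatorname{gap}f\le At_\ell\}$.

The function $\Delta_\ell^f1_q$ is determined by $q$ and at most two rounded polynomials. As $f,\ell,q$ vary, these functions therefore form a dictionary of size at most $e^{CL}$.

For $h\in\mathcal H(\mu,c)$, write $h_\eta=h(\eta,\cdot)\in\mathcal F$ and

$$
\tilde S_h=\mathbb E_\eta g_L^{h_\eta}=\mathbb E_\eta\sum_{\ell\le L}\sum_{q\in\mathcal Q_\ell}\Delta_\ell^{h_\eta}1_q .
$$

We have $\|S_h-\tilde S_h\|_\mu\le2\Gamma_\mu(h,At)\lesssim\delta$.

*Step 2: a Hilbert norm adapted to $\mu$.* Let $Q_i(x)$ be the cube of level $i$ containing $x$. For $\mu$-almost every $x$, define

$$
v(x)=\frac1{L+1}\sum_{i=0}^L\frac{2^{-id}}{\mu(Q_i(x))},\qquad\text{and put}\qquad\|g\|_*^2=\int\frac{|g|_2^2}v\,d\mu .
$$

Since $\int v\,d\mu\le1$, the Cauchy–Schwarz inequality gives $\|g\|_\mu\le\sqrt K\|g\|_*$. On a cube $Q$ of level $i$, we have $1/v\le(L+1)2^{id}\mu(Q)$. Thus, if $q$ is active and $Q(q)$ has level $i$,

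$$
\|\Delta_\ell^f1_q\|_*^2\le2(L+1)\,2^{id}\mu(Q(q))\,\mu(q\cap E_\ell^f).
$$

Inactive cubes contribute zero. The flat cubes of level $i$ have total mass at most $\mu\{\operatorname{gap}f\le A't_i\}$. Lemma A.2 and Cauchy–Schwarz now give

$$
\sum_{q\in\mathcal Q_\ell}\|\Delta_\ell^f1_q\|_*\lesssim
\Big[L^{K(K-1)+1}2^{\ell(d-1)}\sum_{i\le\ell}2^i\mu\{\operatorname{gap}f\le A't_i\}\Big]^{1/2}\mu(E_\ell^f)^{1/2}.
$$

*Step 3: averaging over the noise.* Take $f=h_\eta$ and apply Cauchy–Schwarz in $\eta$. The margin bound gives $\Gamma_\mu(h,A't_i)\lesssim2^{-is}$ for $i\le L$. Moreover,

$$
\sum_{i\le\ell}2^{i(1-s)}\lesssim L2^{\ell(1-s)_+},\qquad d-1+(1-s)_+-s=s(a_0-2).
$$

Consequently

$$
\mathbb E_\eta\sum_{q\in\mathcal Q_\ell}\|\Delta_\ell^{h_\eta}1_q\|_*\lesssim\big[L^{K(K-1)+2}2^{\ell s(a_0-2)}\big]^{1/2}.
$$

Sum over $\ell$, discard dictionary elements of norm zero, and normalize the others. It follows that $\tilde S_h$ lies in $W$ times the convex hull of zero and the normalized dictionary, where

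$$
W^2=CL^{K(K-1)+4}\delta^{-(a_0-2)_+}.
$$

*Step 4: sampling.* We finish with Maurey's argument (Pisier, 1981). An element of this scaled hull is the mean of a random vertex of norm at most $W$. The average of $n_0=\lceil W^2/\delta^2\rceil$ independent copies has mean squared error at most $\delta^2$. Some such average is therefore within $\delta$ of it in $\|\cdot\|_*$. There are at most $e^{CLn_0}$ possible averages, and $Ln_0\lesssim L^\kappa\delta^{-\max(2,a_0)}$. By Steps 1 and 2, they cover the functions $S_h$ in $\|\cdot\|_\mu$ at radius $O(\delta)$. ∎

### A.3 Proofs of Lemmas 1 and 3 and Theorem 1

*Proof of Lemma 1.* Condition on $X_1,\dots,X_n$, which fixes $\mathcal G$ and $\mathcal U$. Put

$$
T_j(U)=\frac1n\sum_{i\le n}\{1_U(X_i,G_j(\eta_i,X_i))-1_U(X_i,Y_i)\},
$$

and let $\bar T_j(U)$ be its conditional mean. Let $Z=\max_{j,U}|T_j(U)-\bar T_j(U)|$. Hoeffding's inequality and a union bound over at most $2M^3$ pairs give the stated bound on $Z$.

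Since $\mathcal U$ is closed under complements, $T_j:=\max_UT_j(U)=\max_U|T_j(U)|$. As $0\le e^\delta-1-\delta\le\delta^2$,

$$
\delta T_j-\delta^2\le1+\max_{D\in\mathcal D}\widehat L_{\rm KL}(G_j,D)\le\delta T_j .
$$

Write $\hat G=G_{\hat\jmath}$, and compare $(\hat G,\hat S)$ with $(G_j,\hat S)$ in (3). Because $0\le\widehat L_X\le2$ and $\lambda_u\le\lambda_l\delta^2$, we get $T_{\hat\jmath}\le T_j+3\delta$. Also $T_j\le\frac12\|S_{G_j}-S^\star\|_{P_n}+Z$. Hence

$$
\begin{aligned}
\tfrac12\|S_{\hat G}-S_{G_j}\|_{P_n}&=\bar T_{\hat\jmath}(U_{\hat\jmath j})-\bar T_j(U_{\hat\jmath j})\\
&\le T_{\hat\jmath}+T_j+2Z\le\|S_{G_j}-S^\star\|_{P_n}+4Z+3\delta .
\end{aligned}
$$

The triangle inequality completes the proof. ∎

*Proof of Lemma 3.* Take an ordered $t$-net $\mathcal F_t$ of $\mathcal F$ as in (F1), and let $\pi f$ be its first member within $t$ of $f$. Since $a\ge d/s$,

$$
\log|\mathcal F_t|\lesssim\delta^{-d/s}\le\delta^{-a}\le n\delta^2 .
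$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $\operatorname{gap}g(X)$ for each $g\in\mathcal F_t$. For large $C_1$, with the required probability,

$$
\max_{g\in\mathcal F_t}\sup_\tau|(P_n-P_X)\{\operatorname{gap}g\le\tau\}|\le C_1\delta .
$$

For every $f\in\mathcal F$,

$$
\{\operatorname{gap}f\le\tau\}\subseteq\{\operatorname{gap}\pi f\le\tau+2t\}\subseteq\{\operatorname{gap}f\le\tau+4t\}.
$$

Taking $f=h_\eta$ and integrating over $\eta$ proves (5).

The function $\bar S_h=\mathbb E_\eta\operatorname{Onehot}(\pi h_\eta)$ belongs to $\mathcal C=\operatorname{conv}\{\operatorname{Onehot}\circ g:g\in\mathcal F_t\}$. By (2), $\|S_h-\bar S_h\|_\mu\le2\Gamma_\mu(h,2t)$ for every $\mu$. Taking a convex hull does not change a Rademacher average. Symmetrization, contraction in each coordinate, and the maximal inequality for finite classes therefore give

$$
\mathbb E\sup_{S,S'\in\mathcal C}\big|\|S-S'\|_{P_n}-\|S-S'\|_{P_X}\big|\lesssim\sqrt{\log(2|\mathcal F_t|)/n}\lesssim\delta .
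$$

By the bounded differences inequality, the supremum is at most $C_1\delta$ with probability at least $1-e^{-n\delta^2}$. This proves (6). ∎

*Proof of Theorem 1.* Set $c_3=15^rc_2+C_1$, and take $C_0$ from Lemma 2 with $c=c_3$. By (F1) and Lemma 2 with $\mu=P_n$,

$$
\log(2M)\lesssim\min\{\delta^{-(m+d)/s},\,L^\kappa\delta^{-\max(2,a_0)}\}\lesssim n\delta^2 .
$$

Thus $\mathbb E(Z^2\mid X_1,\dots,X_n)\lesssim\delta^2$ in Lemma 1.

Work on the event of Lemma 3. Let $h^\circ$ be a member of the initial net within $t$ of $h^\star$. For $\tau\ge t$ we have $\Gamma_{P_X}(h^\circ,\tau)\le c_2(3\tau)^r$, so (5) shows that $h^\circ$ is retained. Again by (5),

$$
\Gamma_{P_n}(h,2t)+\Gamma_{P_X}(h,2t)\lesssim\delta\quad\text{for }h=h^\star\text{ and every retained }h. \tag{9}
$$

By maximality, some $S_{h_j}$ is within $C_0\delta$ of $S_{h^\circ}$ in $\|\cdot\|_{P_n}$. By (2) and (9), $\|S_{G_j}-S^\star\|_{P_n}\lesssim\delta$. Lemma 1 then gives $\|S_{\hat G}-S^\star\|_{P_n}\lesssim\delta+Z$.

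By (2) and (9), $S_{\hat G}$ is within $O(\delta)$ of $S_{h_{\hat\jmath}}$ under both $P_n$ and $P_X$. Applying (6) to $h_{\hat\jmath}$ and $h^\star$ yields $\|S_{\hat G}-S^\star\|_{P_X}\lesssim\delta+Z$. The exceptional event contributes at most $4Ce^{-n\delta^2}\lesssim\delta^2$ to the risk. The risk is therefore $O(\delta^2)=O(\varepsilon_n^2)$. ∎

### A.4 Proof of Theorem 2

We construct functions $\phi_\sigma(\eta,x)$, $\sigma\in\{0,1\}^{M_0}$, and a single law $P_X$. The functions will have uniformly bounded $C^\beta$ norms and satisfy $\mathbb P(|\phi_\sigma|\le\tau)\lesssim\tau^r$. For a small constant $c'>0$, the scores $(c'\phi_\sigma,0,-B,\dots,-B)$ then have gap $c'|\phi_\sigma|$ and satisfy (C3) when $c_2$ is large.

Write $p_\sigma(x)=P_\eta\{\phi_\sigma(\eta,x)>0\}$. In this subsection, $\delta$ runs through a geometric sequence tending to zero. The constructions will have the following properties.

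- There are $M_0\asymp\delta^{-a_0}$ disjoint cells, each of $P_X$-mass of order $1/M_0$.
- Up to null sets, changing $\sigma_j$ changes $p_\sigma$ only on cell $j$, and there by an amount between $c\delta$ and $\delta$.
- $1/6\le p_\sigma\le5/6$.

These properties suffice. The KL divergence between the data laws for neighboring $\sigma$ is $O(n\delta^2/M_0)=O(n\delta^{2+a_0})$, and the unlabeled observations contribute nothing. Choose $\delta\asymp n^{-1/(2+a_0)}$ so that this divergence is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives an expected $L_1(P_X)$ error of at least $c\delta$ for some $\sigma$. Jensen's inequality then proves the theorem.

For a cube $q$, let $q^\circ$ be the concentric cube of half the side. If $q$ has side $\rho$, let $\zeta_q$ be a smooth $[0,1]$-valued function supported inside $q$, equal to one on $q^\circ$, with $C^\beta$ norm $O(\rho^{-\beta})$. We take these functions to be rescalings of one fixed function. Write $\eta^{(1)}$ for the first coordinate of $\eta$.

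**Case $s\le1$.** Put $\rho=2^{-J}$ and $\delta=\rho^s/4$. Let $P_X$ be uniform on the union of the cells $q^\circ$, $q\in\mathcal Q_J$. With $b_\sigma=\sum_q\sigma_q\zeta_q$ and $\psi(z)=\operatorname{sign}(z)|z|^{1/r}$, define

$$
\phi_\sigma=\begin{cases}\psi(\eta^{(1)}-\frac12)+\delta^{1/r}b_\sigma(x),&r\le1,\\[2pt]
\psi(\eta^{(1)}-\frac12+\delta b_\sigma(x)),&r>1.\end{cases}
$$

If $r\le1$, smoothness follows from $\beta\le1/r$ and $\delta^{1/r}\le\rho^\beta$. The margin bound holds because $\psi^{-1}$ is $r$-Hölder.

If $r>1$, the argument of $\psi$ is uniformly $s$-Hölder and $\psi$ is $1/r$-Hölder, so the composition is $\beta$-Hölder. The margin probability is at most $2\tau^r$.

In both cases $1/2\le p_\sigma\le3/4$, and $p_\sigma=\frac12+\delta\sigma_q$ on $q^\circ$. Finally, $M_0=\rho^{-d}\asymp\delta^{-a_0}$.

**Case $r\le1$ and $1<s<m$.** After an affine change of variables, let $\eta$ be uniform on $[-1,2]^m$. We use a smooth function with many plateaus at distinct heights, in the spirit of Whitney (1935).

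*The plateaus.* Put

$$
\xi=2^{-m/r},\qquad t=\xi^J,\qquad\delta=t^r=2^{-Jm}.
$$

Choose $\theta\in(1,m/s)$ and $\gamma_j=c_02^{-j\theta}$, with $c_0$ so small that $10m\sum_{j\ge1}2^j\gamma_j\le1/2$. Let $\mathcal R_j$ be the dyadic cubes of level $j$ in $[0,1]^m$. Number the children $R$ of each cube by $\iota(R)\in\{0,\dots,2^m-1\}$.

The *core* of $R\in\mathcal R_j$ consists of its points at distance at least $\gamma_j$ from its boundary. Choose a smooth $\chi_R$ supported inside $R$, equal to one on the core, with $C^\beta$ norm $O(\gamma_j^{-\beta})$. Define

$$
u(\eta)=\sum_{j=1}^J\xi^j\sum_{R\in\mathcal R_j}\iota(R)\chi_R(\eta).
$$

The supports at each level are disjoint. Hence the $C^\beta$ norm of $u$ is at most $C\sum_j2^{-j\beta(m/s-\theta)}$, which is bounded uniformly in $J$.

For $R\in\mathcal R_J$ with ancestors $R_1\supset\dots\supset R_J=R$, put $u_R=\sum_j\xi^j\iota(R_j)$. Call $R$ *good* if $R^\circ$ lies in the core of every $R_j$. In that case $u=u_R$ on $R^\circ$.

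If this condition fails at level $j$, then $\gamma_j\ge2^{-J}/4$, and all of $R$ is within $5\gamma_j$ of a face of $R_j$. The cubes that are not good thus have total volume at most $10m\sum_j2^j\gamma_j\le1/2$. At least half the cubes of $\mathcal R_J$ are good.

*The predictor law.* Since $2^m\xi\le1$, the intervals $I_R=[u_R,u_R+t)$ are disjoint subsets of $[0,1]$. They form the last generation of a nested family with $2^{jm}$ disjoint intervals of length $\xi^j$ in generation $j$. Let $\mu$ put mass $\delta$ uniformly on each $I_R$. Then

$$
\mu([z-\tau,z+\tau])\lesssim\tau^r\qquad\text{for all }z\text{ and }\tau>0. \tag{10}
$$

Indeed, if $\xi^{j+1}<\tau\le\xi^j$ with $0\le j<J$, the interval meets at most three intervals of generation $j$, each of mass $\xi^{jr}$. If $\tau\le t$, its mass is at most $2\tau t^{r-1}\le2\tau^r$. The case $\tau>1$ is trivial.

Write $x=(x',x_d)$, and partition $[0,1]^{d-1}$ into cubes $q$ of side $\rho=1/\lceil t^{-1/\beta}\rceil$. Let $X'$ be uniform on $\bigcup q^\circ$, and let $X_d\sim\mu$ independently. When $d=1$, omit $x'$ and use a single factor $\zeta_q=1$.

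*The scores.* For good $R$, put $\zeta_R'=\zeta_{R^\circ}$. Fix a smooth function $w$ that equals $0$ on $[0,1]$, $-2$ on $[-1,-1/2]$, and $2$ on $[3/2,2]$. Define

$$
\phi_\sigma(\eta,x)=x_d-w(\eta^{(1)})-u(\eta)-t\sum_{R\text{ good}}\sum_q\sigma_{R,q}\,\zeta_R'(\eta)\zeta_q(x').
$$

We have $\rho\asymp t^{1/\beta}=2^{-Jm/s}\le2^{-J}$, and the summands have disjoint supports. The $C^\beta$ norms are therefore uniformly bounded. Conditioning on $(\eta,X')$ and using (10) proves the margin bound. The choice of $w$ gives $1/6\le p_\sigma\le5/6$.

For $x'\in q^\circ$ and $\eta\in R^\circ$ with $R$ good,

$$
\phi_\sigma=x_d-u_R-t\sigma_{R,q}\zeta_R'(\eta).
$$

Thus $\sigma_{R,q}$ affects $p_\sigma$ only on the cell $q^\circ\times I_R$, up to a null set. On this cell, changing $\sigma_{R,q}$ reverses the label whenever $\zeta_R'(\eta)=1$, and has no effect when $\eta\notin R$. The change in $p_\sigma$ is between $12^{-m}\delta$ and $\delta$.

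Each cell has mass $\delta\rho^{d-1}$, and

$$
M_0\asymp\delta^{-1}\rho^{-(d-1)}\asymp\delta^{-1-(d-1)/s}=\delta^{-a_0}.
$$

All three properties hold. ∎

### A.5 Proof of Theorem 3

Here $\|\cdot\|_2$ is the $L_2(P_X)$ norm, and $\mathbb P$ and $\mathbb P_k$ denote population and empirical means.

*An empirical process bound.* Suppose that a uniformly bounded class has $L_1$ covering numbers at most $(C/\epsilon)^{CV}$ under every probability measure. Then, for each fixed $c>0$ and every sample size $k\ge3$,

$$
\mathbb E\sup_f\{|(\mathbb P_k-\mathbb P)f|-c\,\mathbb Pf^2\}_+\lesssim V\log k/k. \tag{11}
$$

This is the offset argument of Liang et al. (2015), which we recall. Adjoin zero and the negatives of all functions. Symmetrization bounds the left side by

$$
2\,\mathbb E\sup_f\frac1k\sum_{i\le k}\{\epsilon_if(Z_i)-\tfrac c2f(Z_i)^2\},
$$

where the $Z_i$ are the observations and the $\epsilon_i$ are independent signs. Passing to an empirical $1/k$-net costs $O(1/k)$. The inequality $\mathbb E\exp(c\epsilon_iz-c^2z^2/2)\le1$ bounds the remaining expected maximum by the log-cardinality of the net divided by $ck$. This proves (11).

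ReLU networks with $M'$ parameters and depth $H$ have pseudo-dimension $O(M'H\log M')$ (Bartlett et al., 2019). Each coordinate of a generator indicates an intersection of $K-1$ network threshold sets. The coordinates of the generators, and the truncated networks in (4), thus have pseudo-dimension at most $V=CJ^2(\log\bar n)^3$.

They satisfy the covering assumption of (11) by van der Vaart and Wellner (1996, Theorem 2.6.7). So do the functions $S_G$, by covering $\mathcal G$ under $P_\eta\otimes\mu$. The losses below are bounded Lipschitz combinations of these functions, since $D(x,G)=\sum_kG_kD(x,e_k)$. Put

$$
e_n=J^{-4\beta_S/d}+V\log\bar n/\bar n\lesssim\bar n^{-2\beta_S/(2\beta_S+d)}(\log\bar n)^4 .
$$

Below, $R$ denotes a nonnegative random variable with $\mathbb ER\lesssim e_n$. It does not depend on $(G,S,D)$ and may change between lines.

*Comparators.* By (C1) and (C2), $\log S^\star$ is $\beta_S$-Hölder with values in $[-B_0,0]^K$. By (F2), some $S_0\in\mathcal S$ satisfies $\|S_0-S^\star\|_\infty^2\lesssim e_n$.

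Approximate each $\sum_{l\le k}S_l^\star$, $k<K$, by a network $F_k$ to the same accuracy. For large $\bar n$, (C1) gives $0<F_1<\dots<F_{K-1}<1$. The scores $\sum_{l<k}\{\eta^{(1)}-F_l(x)\}$ select class $k$ when $F_{k-1}<\eta^{(1)}<F_k$, where $F_0=0$ and $F_K=1$. They define $G_0\in\mathcal G$ with $\|S_{G_0}-S^\star\|_\infty^2\lesssim e_n$.

*Cross-entropy.* Both $S^\star$ and the members of $\mathcal S$ are bounded below. The function $f_S=Y^\top\log(S^\star/S)$ therefore satisfies $\mathbb Pf_S^2\lesssim\mathbb Pf_S\asymp\|S-S^\star\|_2^2$. By (11),

$$
c\|S-S^\star\|_2^2-R\le\widehat L_{\rm CE}(S)-\widehat L_{\rm CE}(S^\star)\le C\|S-S^\star\|_2^2+R. \tag{12}
$$

*Unlabeled loss.* The class $\{\eta\mapsto G_k(\eta,x):G\in\mathcal G,\ x\in[0,1]^d\}$ has VC dimension $O(V)$, because $x$ can be absorbed into the biases. The VC maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

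$$
\mathbb E\sup_{G,x}\Big|\frac1N\sum_{j=n+1}^{n+N}G(\eta_j,x)-S_G(x)\Big|_2^2\lesssim V/N .
$$

Apply (11) to the bounded nonnegative functions $|S_G-S|_2^2$, and use $|z+z'|_2^2\le2|z|_2^2+2|z'|_2^2$. We obtain

$$
\tfrac14\|S_G-S\|_2^2-R\le\widehat L_X(G,S)\le4\|S_G-S\|_2^2+R. \tag{13}
$$

*Adversarial loss.* Put $f_D=D(X,G_0(\eta,X))-e^{D(X,Y)}+1$ and $D_k=D(\cdot,e_k)$. For $|z|\le B_0$, we have $e^z-1\ge z+e^{-B_0}z^2/2$. Hence

$$
\mathbb Pf_D\le\sum_k\int\big\{D_k(S_{G_0,k}-S_k^\star)-\tfrac12c_1e^{-B_0}D_k^2\big\}\,dP_X\le Ce_n-c\sum_k\|D_k\|_2^2 .
$$

Also $\mathbb Pf_D^2\lesssim\sum_k\|D_k\|_2^2$. Using (11) for $G_0$, and $0\in\mathcal D$ for $\hat G$, gives

$$
1+\sup_D\widehat L_{\rm KL}(G_0,D)\le R,\qquad1+\sup_D\widehat L_{\rm KL}(\hat G,D)\ge0. \tag{14}
$$

Compare $(\hat G,\hat S)$ with $(G_0,S_0)$ in (3). Inequalities (12)–(14) yield

$$
\mathbb E\|\hat S-S^\star\|_2^2+\mathbb E\|S_{\hat G}-\hat S\|_2^2\lesssim e_n .
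$$

The triangle inequality and $\|g\|_{P_X}\le\sqrt K\|g\|_2$ finish the proof. ∎
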